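# A Necessary and Sufficient Test for Convergence in Continuous Space & Time Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Munos and Moore proved that value iteration with barycentric interpolators converges to the value function of a continuous control problem if the model is accurate to order δ at every update. We replace this sufficient condition by a necessary and sufficient one, valid for arbitrary averaging weights. An algorithm converges for all reinforcement functions if and only if it converges on d+1 explicit test problems, where d is the dimension of the state space. The error on these tests bounds the error on every other problem. The number of tests and the exponents in the bounds are optimal.

## 1 INTRODUCTION

A reinforcement learning (RL) algorithm for a continuous problem uses a finite set of points and an imperfect model that changes during learning. Theorem 2 of Munos and Moore [MM99] gives convergence, without a rate, when every update uses almost exact barycentric coordinates in a small cell. Like the general convergence theorems for monotone schemes [BS91, KD01, Mun00], it rests on the consistency of each update.

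We determine exactly which sequences of models give convergence. It is enough to run the algorithm on d+1 problems whose value functions are the squared distances to the vertices of a simplex. We assume neither consistency nor small cells. The criterion yields a sharp rate for the theorem of [MM99], and it covers models whose errors are of order one.

*Section 2* defines the algorithms and *Section 3* the control problem. *Section 4* states the criterion and the error bounds, and relates them to earlier work. *Section 5* applies them to variable resolution and to inaccurate models. *Section 6* contains the proofs.

## 2 DEFINITION OF AVERAGING ALGORITHMS

Fix a bounded open set $O\subset\mathbb R^d$, a compact neighbourhood $K$ of $\bar O$, a compact set $U$ of controls in a Euclidean space, and a discount factor $\gamma=\exp(-\lambda)\in(0,1)$.

At each resolution δ we have finite sets $\Sigma^\delta\subset K$ of nodes and $U^\delta\subset U$ of controls. Nodes in $O$ are *interior*. Every other node ξ holds the boundary reinforcement $R(\xi)$. At iteration $n$, some interior nodes are updated by

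$$V_{n+1}(\xi)=\max_{u\in U^\delta}\Big[\gamma^{\tau_n(\xi,u)}\sum_{\xi'}p_n(\xi'|\xi,u)V_n(\xi')+\tau_n(\xi,u)\,r(\xi,u)\Big],\tag{1}$$

and the others keep their values. An **averaging algorithm** consists, for each δ, of these sets, the models $(p_n,\tau_n)$ and the schedule of updates. We require only the following.

- Each $p_n(\cdot|\xi,u)$ is a probability vector on $\Sigma^\delta$, as for the averagers of [Gor95].
- $0<h_0\le\tau_n\le h\le1$, where $h_0$ and $h$ depend on δ.
- $h$ and $\kappa=\max_{u\in U}\operatorname{dist}(u,U^\delta)$ tend to 0 with δ.
- The iterations split into infinitely many consecutive *sweeps*, each of which updates every interior node.

Write $\eta_n(\xi,u)=\sum_{\xi'}p_n(\xi'|\xi,u)\,\xi'$. The algorithm has **bounded speed** if, for a constant $M$, we have $|\xi'-\xi|\le M\tau_n(\xi,u)$ whenever $p_n(\xi'|\xi,u)>0$.

In [MM99], $\tau_n$ is of order δ and $p_n$ lists the barycentric coordinates of $\eta_n$ in a cell of diameter $O(\delta)$ close to ξ. These algorithms have bounded speed.

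**Remark 1** *The models may be learned on-line. Our theorems concern the sequence of models actually used, which stays fixed when $r$ and $R$ are changed. Errors in $r$ and $R$ are treated in Section 5.*

## 3 THE OPTIMAL CONTROL PROBLEM

The state follows $\dot x=f(x,w(t))$, where $w$ is a measurable control and $f$ is bounded and Lipschitz on $\mathbb R^d\times U$. A *problem* is a pair of bounded, uniformly continuous functions $r(x,u)$ and $R(x)$. With θ the exit time from $\bar O$, put

$$J(x;w)=\int_0^\theta\gamma^tr(x(t),w(t))\,dt+\gamma^\theta R(x(\theta)),\qquad V(x)=\sup_wJ(x;w).$$

We assume that $\partial O$ is $C^2$, with outward normal $\vec n$. We keep the boundary hypothesis of [MM99], in an equivalent form.

**Hyp 1:** Neither $\min_uf(x,u)\cdot\vec n(x)$ nor $\max_uf(x,u)\cdot\vec n(x)$ vanishes on $\partial O$.

Regularity results of the following kind are classical [Son86, Bar94]. A short proof is included in Section 6.3.

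**Theorem 1** *$V$ is continuous on $\bar O$. If $r$ and $R$ are Lipschitz, then $V$ is Hölder continuous, and it is Lipschitz when λ exceeds a constant depending only on $f$ and $O$.*

A *modulus* of the problem is a nonzero, concave, nondecreasing modulus of continuity ω for $r$, $R$ and $V$, with $\omega(0+)=0$ and $\omega(1)\ge\|r\|+\|R\|$. Here $\|\cdot\|$ is the supremum norm. The function $V$ need not equal $R$ on the boundary, and we put

$$G=\max_{\partial O}|V-R|.$$

## 4 THE CONVERGENCE RESULT

Call an algorithm **universally convergent** if, for every problem and all initial values,

$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \max_{\Sigma^\delta\cap\Omega}|V_n-V|=0\tag{2}$$

for every compact $\Omega\subset O$, and also for $\Omega=O$ when $G=0$. The number of iterations has to grow as $\delta\to0$, and we read the double limit of [MM99] in this order.

Fix a simplex with vertices $a_0,\dots,a_d$ whose interior contains $K$, and let $\varphi_j(x)=|x-a_j|^2$. The $j$-th **test problem** is

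$$r^j(x,u)=\lambda\varphi_j(x)-2(x-a_j)\cdot f(x,u),\qquad R^j=\varphi_j,\tag{3}$$

cut off outside $K$. Along any trajectory in $\bar O$ we have $\frac{d}{dt}\big(\gamma^t\varphi_j(x(t))\big)=-\gamma^tr^j$. Hence its value function is $\varphi_j$, and $G=0$. Let $W^j_n$ be the values computed by (1) on this problem.

**Theorem 2** *An averaging algorithm is universally convergent if and only if*

$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \max_{\Sigma^\delta}|W^j_n-\varphi_j|=0\qquad\text{for }j=0,\dots,d.$$

For the quantitative version we allow the tests to be run with any velocities $g_n(\xi,u)$ in place of $f(\xi,u)$ in (3), provided $|g_n-f|\le\varepsilon$. This separates a bias of the model from its other errors. One may always take $g_n=f$ and $\varepsilon=0$. The positive constants $C,c$ depend only on $O,K,U,f,\gamma$, the simplex and, under bounded speed, $M$.

**Theorem 3** *Suppose that $|W^j_k-\varphi_j|\le e$ on $\Sigma^\delta$ for all $j$ and all $k\le n$, and that the first $n$ iterations contain $i$ sweeps. Put*

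$$s=\sqrt{h+e}+\kappa+\varepsilon .$$

*For every problem with modulus ω and every interior node ξ,*

$$|V_n(\xi)-V(\xi)|\le C\,\mathcal E+C\big(\omega(1)+\|V_0\|\big)\exp(-ch_0i),$$

*where one may take:*

- *(a) $\mathcal E=\omega(s)$, if $G=0$;*
- *(b) $\mathcal E=\omega(s)$, if the speed is bounded and $\operatorname{dist}(\xi,\partial O)\ge Cs$;*
- *(c) $\mathcal E=\omega(m)+Gs^2/m^2$, for any $m$ with $s\le m\le\operatorname{dist}(\xi,\partial O)$.*

For a linear modulus, the error on compact sets is thus $O(s)$ in cases (a) and (b), and $O(s^{2/3})$ in general. Neither these orders nor the number of tests can be improved.

**Theorem 4**

- *(a) Suppose that $U$ has at least two points. For any $d$ problems, some averaging algorithm converges on all of them and is not universally convergent.*
- *(b) For every nonzero concave modulus $\omega_0$, there is a control system and a problem with $G=0$ and modulus $C\omega_0$ on which bilinear interpolation with an exact model has $s=O(\sqrt\delta)$ and error at least $c\,\omega_0(\sqrt\delta)$ at a fixed interior point.*
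- *(c) There is a control system, a problem with a linear modulus and an algorithm with $s=O(\sqrt\delta)$ whose error at a fixed interior point is at least $c\,\delta^{1/3}$.*

**Remark 2** *Theorems 2 and 3 are modelled on Korovkin's theorem [Kor53] and its quantitative form [SM68], which have been extended to monotone sublinear operators [GN23]. There the tests force weights to concentrate at a point. Here they must force random paths to follow the controlled dynamics, under all policies at once. In RL, the value equivalence principle [GBSS20] also judges a model through a set of functions, by comparing one-step updates.*

**Remark 3** *The closest weakening of consistency that we know is the method of perturbed test functions and extended limits of generators [Eva89, FK06, Kra19]. It asks for convergence of the generators on perturbations of a whole class of functions. Theorem 2 uses only the computed values of $d+1$ problems, and is an equivalence.*

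**Remark 4** *For consistent schemes with an exact model, the exponent 1/2 is classical [CL84, CDI84]. Rates have also been obtained for variable resolution [MM00], for minimum time problems [AL24] (of order one under additional regularity), and for diffusions in domains with a boundary barrier [PRR17, XY26]. Theorem 3 needs no consistency and no barrier, and it allows $V\ne R$ on the boundary.*

## 5 COMPUTATIONAL ISSUES

The tests can often be replaced by a single run that uses only the model. Move each node ξ to a point $\tilde\xi$ with $|\tilde\xi-\xi|\le\zeta\le1$; the basic choice is $\tilde\xi=\xi$. Define $g_n$ and $v_n$ by

$$\tilde\xi+\tau_ng_n=\sum_{\xi'}p_n(\xi'|\xi,u)\,\tilde\xi',\qquad v_n=\sum_{\xi'}p_n(\xi'|\xi,u)\,|\tilde\xi'-\tilde\xi-\tau_ng_n|^2 .$$

Let $Z_n$ be computed by (1) with $\gamma^{\tau_n}v_n$ in place of $\tau_nr$, and with zero initial and boundary values. It is the largest discounted interpolation variance that a policy can accumulate.

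**Proposition 5** *If $|g_n-f|\le\varepsilon\le1$, the tests run with $g_n$ and started from $\varphi_j$ satisfy $|W_n^j-\varphi_j-Z_n|\le C(h+\zeta)$.*

**Variable resolution.** A barycentric algorithm with $\eta_n=\xi+\tau_nf$ is therefore universally convergent if and only if $\limsup_n\|Z_n\|\to0$. No bound on the cell diameters is needed, and $Z_n$ provides an error bound through Theorem 3.

**Uniformly small errors.** Consider the condition

$$|\eta_n(\xi,u)-\xi-\tau_nf(\xi,u)|\le\varepsilon\,\tau_n\quad\text{for all }u\in U^\delta,\qquad\text{with }\varepsilon\le1.\tag{4}$$

**Corollary 6** *Assume bounded speed, $h=O(\delta)$ and (4) at every update. Let the algorithm use reinforcements $r_n,R_n$ within β of $r,R$. Then*

$$\limsup_n|V_n(\xi)-V(\xi)|\le C\omega(\sqrt\delta+\kappa+\varepsilon)+C\beta$$

*at all interior nodes at distance at least $C(\sqrt\delta+\kappa+\varepsilon)$ from $\partial O$.*

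For cells with a bounded number of vertices, conditions (8)–(11) of [MM99] give $\varepsilon,\beta=O(\delta)$. Their theorem follows, with a rate. Errors of order $\sqrt\delta$ give the same rate, and errors $o(1)$ still give convergence.

**Errors of order one at every node.** Take an exact model with linear interpolation on $\delta\mathbb Z$, with $\tau$ of order δ and $\tau|f|\le\delta$. Shift every second node by $\delta/4$, keeping the weights and delays. Every nonzero mean velocity is now wrong by 25%. Proposition 5, with $\tilde\xi$ the old position, still gives $e,\varepsilon=O(\delta)$, so the rate is unchanged. For linear schemes this effect is known as supra-convergence [KMS+86].

**Errors that are small only in probability.** Call the update $(n,\xi)$ *bad* if (4) fails.

**Corollary 7** *Assume bounded speed and $k_1\delta\le\tau_n\le k_2\delta$. Suppose that the nodes are $k_1\delta$-separated and that every iteration is a sweep. Let the bad updates lie in a random set to which each update belongs independently, with probability at most $\bar p$. If $\varepsilon,\bar p\to0$ with δ, however slowly, then $\max_{\Sigma^\delta\cap\Omega}|V_n-V|\to0$ in probability. This holds for every compact $\Omega\subset O$, uniformly bounded initial values and any $n=n(\delta)\ge\delta^{-2}$.*

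Each sweep may thus contain a growing number of updates with adversarial weights.

## 6 PROOF OF THE CONVERGENCE RESULT

We often use $\omega(C\beta)\le C\omega(\beta)$ for $C\ge1$, the bound $\omega(1)\min(\beta,1)\le\omega(\beta)$, and Jensen's inequality for ω.

### 6.1 Description of the controlled chain

**Lemma 1** *Let two sequences obey (1) with the same models and schedule. Suppose that their one-step reinforcements differ by at most $\beta\tau_n$ and their boundary values by at most β. After $i$ sweeps they differ by at most $C\beta+\gamma^{h_0i}D$, where $D$ is their initial distance.*

*Proof.* Choose $C\ge1$ with $\tau\le C(1-\gamma^\tau)$ on $(0,1]$. If the distance is at most $C\beta+D'$, the difference at an updated node is at most $\gamma^{\tau}(C\beta+D')+\beta\tau\le C\beta+\gamma^{h_0}D'$, for some $\tau\in[h_0,h]$. Apply this through each sweep. ∎

In proving Theorem 3 we may therefore take $V_0=0$ at interior nodes. Then $\|V_k\|+\|V\|+G\le C\omega(1)$. The theorem is immediate if $s$ exceeds a fixed constant, so we assume that $s$ is small.

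A *state* is a pair $(n',\xi)$ with $n'\le n$. Its *depth* is the number of sweeps completed in the first $n'$ iterations. We unfold (1) into a chain of states $(n_k,X_k)$, which stops when $X_k\notin O$.

If $X_k\in O$, let $n_{k+1}<n_k$ be the last iteration at which $X_k$ was updated. A policy chooses $u_k\in U^\delta$ from the history, and $X_{k+1}$ is drawn from $p_{n_{k+1}}(\cdot|X_k,u_k)$. Each step lowers the depth by at most one.

Until the end of Section 6.4, $\tau_k$ and $g_k$ denote the delay and the velocity of step $k$, and $t_k=\tau_0+\dots+\tau_{k-1}$. All our stopping times $N$ are bounded by the initial depth and by the exit step. Induction on (1) gives

$$V_{n_0}(X_0)\ge\mathbb E\Big[\sum_{k<N}\gamma^{t_k}\tau_k\,r(X_k,u_k)+\gamma^{t_N}V_{n_N}(X_N)\Big],\tag{5}$$

with equality for the *greedy* policy, which attains the maxima in (1). We measure the departure of the chain from the dynamics by

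$$S_k=X_k-X_0-\sum_{k'<k}\tau_{k'}g_{k'},\qquad\sigma=\max_{k\le N}|S_k|.$$

### 6.2 Use of the test problems

The main idea is to treat the $d+1$ computed test values as squared distances and to read a corrected position from them. Correctors and martingales were used for the linear upwind scheme in [DL11]. Here the algorithm itself supplies a corrector that works for every policy.

**Lemma 2** *For any policy and any $N$ with $t_N\le t\le2$,*

$$\mathbb E\sigma\le Cs,\qquad\mathbb P(\sigma>\beta)\le Cs^2/\beta^2\quad(0<\beta\le1).$$

*If the speed is bounded and $t\ge s^2$, then also $\mathbb P(\sigma>\beta)\le C(s^2/\beta+s^2t/\beta^2)$.*

*Proof.* Put $Y^j_k=W^j_{n_k}(X_k)$. Write $\Delta$ for a forward increment and $\mathbb E_k$ for conditional expectation at step $k$. By (1),

$$Y^j_k\ge\gamma^{\tau_k}\mathbb E_kY^j_{k+1}+\tau_k\big(\lambda\varphi_j(X_k)-2(X_k-a_j)\cdot g_k\big).$$

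Multiply by $\gamma^{-\tau_k}=1+\lambda\tau_k+O(\tau_k^2)$, and use $|Y^j_k-\varphi_j(X_k)|\le s^2$ and $\tau_k\le s^2$. For a constant $C_0$ we obtain

$$\mathbb E_k\Delta Y^j_k=2\tau_k(X_k-a_j)\cdot g_k+C_0s^2\tau_k-\alpha^j_k,\qquad\alpha_k^j\ge0.\tag{6}$$

Since the $a_j$ are affinely independent, the equations

$$Y^j_k=q_k-2a_j\cdot z_k+|a_j|^2\qquad(j=0,\dots,d)$$

determine $z_k\in\mathbb R^d$ and $q_k\in\mathbb R$. With $\varphi_j(X_k)$ on the left, their solution would be $(X_k,|X_k|^2)$. Hence

$$|z_k-X_k|+\big|q_k-|z_k|^2\big|\le Cs^2.\tag{7}$$

Let $b_j$ be the barycentric coordinates of $z_k$ in the simplex. By (7), they are bounded below by a positive constant. As $\sum b_j=1$ and $\sum b_ja_j=z_k$,

$$\sum_jb_j\Delta Y_k^j=\Delta q_k-2z_k\cdot\Delta z_k=\Delta\big(q_k-|z_k|^2\big)+|\Delta z_k|^2 .$$

Averaging (6) with the weights $b_j$ therefore gives

$$\mathbb E_k\Big[\Delta\big(q_k-|z_k|^2\big)+|\Delta z_k|^2\Big]+\sum_jb_j\alpha^j_k=2\tau_k(X_k-z_k)\cdot g_k+C_0s^2\tau_k\le Cs^2\tau_k .$$

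Sum over $k<N$. The first term telescopes and is controlled by (7), so

$$\mathbb E\sum_{k<N}\Big(|\Delta z_k|^2+\sum_j\alpha_k^j\Big)\le Cs^2.\tag{8}$$

Subtracting (6) for the index 0 from (6) for the index $j$ gives

$$2(a_j-a_0)\cdot(\mathbb E_k\Delta z_k-\tau_kg_k)=\alpha^j_k-\alpha^0_k.$$

Thus

$$\mathbb E\sum_{k<N}|\mathbb E_k\Delta z_k-\tau_kg_k|\le Cs^2.\tag{9}$$

Let $\mathcal M$ be the martingale starting at 0 with increments $\Delta z_k-\mathbb E_k\Delta z_k$. By (7) and (9), $\mathbb E\max_{k\le N}|S_k-\mathcal M_k|\le Cs^2$. By Doob's inequality and (8),

$$\mathbb E\max_{k\le N}|\mathcal M_k|^2\le4\,\mathbb E\sum_{k<N}|\Delta z_k|^2\le Cs^2.$$

The first two claims follow from the Cauchy–Schwarz and Markov inequalities.

Under bounded speed, group the indices $k<N$ by the value of $\lfloor t_k/s^2\rfloor$. There are at most $2t/s^2$ groups. If $k'$ is the first index in the group of $k$, then $z_k$ and $z_{k+1}$ are within $Cs^2$ of $z_{k'}$. Moreover,

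$$|\Delta z_k|^2=|z_{k+1}-z_{k'}|^2-|z_k-z_{k'}|^2-2(z_k-z_{k'})\cdot\Delta z_k .$$

The first two terms telescope within each group, and $z_{k'}$ is known at step $k$. Using (9),

$$\mathbb E\sum_{k<N}|\Delta z_k|^2\le\frac{2t}{s^2}\,Cs^4+Cs^2\,\mathbb E\sum_{k<N}|\mathbb E_k\Delta z_k|\le Cs^2t .$$

Inserting this into Doob's inequality proves the last claim. ∎

In the next lemma, trajectories are continued across $\partial O$. The policy in part (i) is the extremal aiming rule of [KS88].

**Lemma 3** *Let $y$ be the trajectory from $X_0$ with control $w$, and let $t_N\le2$. The bounds*

$$|X_k-y(t)|\le C_1(\sigma+s)\qquad(k\le N,\ t\le t_N,\ |t-t_k|\le h),\tag{10}$$

$$\Big|\sum_{k<N}\gamma^{t_k}\tau_k\,r(X_k,u_k)-\int_0^{t_N}\gamma^tr(y,w)\,dt\Big|\le C\omega(\sigma+s)\tag{11}$$

*hold on every path in each of these cases:*

- *(i) $w$ is given, and the policy is suitably chosen, independently of $N$;*
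- *(ii) the policy is given, and $w=u_k$ on $[t_k,t_{k+1})$.*

*Proof.* (i) Take a measurable $w'$ with values in $U^\delta$ and $|w'-w|\le\kappa$. Put

$$\Phi_k(u)=\Big(f(y(t_k),u),\ \frac{\gamma^{t_k}r(y(t_k),u)}{\omega(1)}\Big),\qquad\Delta\Psi_k=\int_{t_k}^{t_{k+1}}\big[\Phi_k(u_k)-\Phi_k(w'(t))\big]dt,$$

with $\Psi_0=0$. Let $u_k$ minimize $\Psi_k\cdot\Phi_k(u)$ over $U^\delta$. Then $\Psi_k\cdot\Delta\Psi_k\le0$, whatever the delay. Hence $|\Psi_k|^2\le C\sum_{k'<k}\tau_{k'}^2\le Ch$.

The first component of $\Psi_k$ and the Lipschitz property of $f$ give

$$|X_k-y(t_k)|\le\sigma+C(\sqrt h+\kappa+\varepsilon)+C\sum_{k'<k}\tau_{k'}|X_{k'}-y(t_{k'})|.$$

Gronwall's lemma yields (10).

In (11), replacing $X_k$ by $y(t_k)$ costs $C\omega(\sigma+s)$. Replacing $u_k$ by $w'(t)$ then costs at most $\omega(1)|\Psi_N|\le C\omega(s)$. Passing from $(t_k,w')$ to $(t,w)$ costs $C\omega(h+\kappa)$.

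(ii) The same computation applies with $w'=w$ and $\Psi_k=0$. ∎

### 6.3 Boundary estimates and proof of theorem 1

By Hyp 1, $\partial O$ is the disjoint union of three compact sets. All controls point strictly inward on $\Gamma_{\rm in}$, all point strictly outward on $\Gamma_{\rm out}$, and both strict directions are available on $\Gamma_{\rm mix}$. Put

$$\Gamma^-=\Gamma_{\rm in}\cup\Gamma_{\rm mix},\qquad\Gamma^+=\Gamma_{\rm out}\cup\Gamma_{\rm mix}.$$

Let ρ be the signed distance to $\partial O$, positive in $O$. By compactness there are $\rho_0,\nu\in(0,1]$ such that the three sets are more than $8\rho_0$ apart and, for each $\bar x\in\partial O$, the function ρ is $C^1$ on the ball $B(\bar x,4\rho_0)$ and the following hold.

- If $\bar x\in\Gamma^-$, some control $u^-$ has $D\rho(x)\cdot f(x',u^-)\ge\nu$ for all $x,x'$ in the ball. If $\bar x\in\Gamma_{\rm in}$, every control does.
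- If $\bar x\in\Gamma^+$, some control $u^+$ has $D\rho(x)\cdot f(x',u^+)\le-\nu$ for all $x,x'$ in the ball. If $\bar x\in\Gamma_{\rm out}$, every control does.

Let $F\ge1$ bound $|f|$ and let $L$ be its Lipschitz constant. Fix $t_*\in(0,1]$ with $4Ft_*\le\rho_0$ and $F(\exp(2Lt_*)-1)\le\nu/2$. We may assume $h\le t_*$.

We use a construction of Soner [Son86]. Let a trajectory $y$ start within $2\rho_0$ of $\Gamma^-$. For $\ell\le t_*$, the *pushed* trajectory $y^\ell$ starts at $y(0)$, uses $u^-$ for time ℓ, and then replays the control of $y$. It satisfies $\rho(y^\ell(t))\ge\rho(y(0))+\nu t$ on $[0,\ell]$, and

$$|y^\ell(t+\ell)-y(t)|\le2F\ell,\qquad\rho(y^\ell(t+\ell))\ge\rho(y(t))+\nu\ell/2\qquad(t\le2t_*).\tag{12}$$

Indeed, by Gronwall's lemma, $y^\ell(t+\ell)-y(t)$ stays within $\nu\ell/2$ of its initial value $\int_0^\ell f(y^\ell,u^-)\,dt$. The scalar product of that vector with $D\rho$ is at least $\nu\ell$ throughout the ball, and the mean value theorem gives (12).

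For a trajectory $y$ with control $w$, write

$$I(y,T)=\int_0^T\gamma^tr(y,w)\,dt+\gamma^TV(y(T)).$$

If $y$ stays in $\bar O$ up to time $T$, dynamic programming gives

$$J(y(0);w)\le I(y,T)\le V(y(0)).\tag{13}$$

*Proof of Theorem 1.* Let $\omega_0$ be a concave modulus for $r,R$ with $\omega_0(1)\ge\|r\|+\|R\|$. Close to $\Gamma^+$, the control $u^+$ exits within time $\rho/\nu$. Close to $\Gamma_{\rm out}$, every control does. Hence, on $\bar O$,

$$V\ge R-C\omega_0(\operatorname{dist}(\cdot,\Gamma^+)),\qquad V\le R+C\omega_0(\operatorname{dist}(\cdot,\Gamma_{\rm out})),\tag{14}$$

where a bound involving an empty set is omitted.

Let $\omega_V(\beta)$ be the supremum of $|V(x)-V(x')|$ over $x,x'\in\bar O$ with $|x-x'|\le\beta$. For small β, take such points and let $y,y'$ start from them with the same control $w$. Then $|y-y'|\le2\beta$ on $[0,t_*]$. Put $T=\min(\theta,t_*)$, where θ is the exit time of $y$.

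If $x'$ is within $2\rho_0$ of $\Gamma^-$, push $y'$ with $\ell=4\beta/\nu$. By (12), it then stays in $\bar O$ up to time $T+\ell$. Otherwise $y'$ can exit before $T$ only through $\Gamma_{\rm out}$, and if it does we lower $T$ to that exit time. In each case we reach a point $x''\in\bar O$ with $|x''-y(T)|\le C_2\beta$ and

$$V(x')\ge\int_0^T\gamma^tr(y,w)\,dt+\gamma^TV(x'')-C\omega_0(\beta).$$

If $T$ is one of the two exit times, (13) and (14) give $J(x;w)\le V(x')+C\omega_0(\beta)$. Otherwise $T=t_*$, and (13) gives the same bound with the additional term $\gamma^{t_*}\omega_V(C_2\beta)$. Thus

$$\omega_V(\beta)\le\gamma^{t_*}\omega_V(C_2\beta)+C\omega_0(\min(\beta,1)).$$

After enlarging $C$, this holds for all β. Iteration yields

$$\omega_V(\beta)\le C\sum_{k\ge0}\gamma^{kt_*}\omega_0\big(\min(C_2^k\beta,1)\big).$$

All the claims follow, since $t_*$ and $C_2$ do not depend on γ. ∎

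From now on $V$ is extended to $\mathbb R^d$ with the same bound and modulus.

**Lemma 4** *If $y(0)\in O$, $T\le2t_*$ and $\rho(y)\ge-\beta$ on $[0,T]$, then $I(y,T)\le V(y(0))+C\omega(\beta)$.*

*Proof.* We may assume that β is small. If $y(0)$ is within $2\rho_0$ of $\Gamma^-$, apply (13) to $y^\ell$ with $\ell=2\beta/\nu$, and use (12). Otherwise $y$ either stays in $\bar O$, or exits through $\Gamma_{\rm out}$ at a time $\theta\ge T-\beta/\nu$. Apply (13) at $\min(\theta,T)$. ∎

Put $N_0=\lceil1/h_0\rceil$. The chain needs at most $N_0$ steps to reach time $t_*$.

**Lemma 5** *Let $(n',\xi)$ have depth at least $N_0$, with $\xi\in O$ and $\operatorname{dist}(\xi,\Gamma^+)\le\beta$. Then $V_{n'}(\xi)\ge R(\xi)-C\omega(\beta+s)$.*

*Proof.* We may assume $\beta\le\rho_0$. Use Lemma 3(i) with $w\equiv u^+$, and stop at the exit or when $t_k\ge t_*$. Since $X_{N-1}\in O$ and $\rho(y(t))\le\beta-\nu t$, (10) gives

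$$t_N+|X_N-\xi|\le C(\beta+\sigma+s).$$

If the chain has exited, the bracket in (5) is therefore at least $R(\xi)-C\omega(\beta+\sigma+s)$. If not, $t_N\ge t_*$ forces $\beta+\sigma+s\ge c$, and the same bound follows from boundedness. Take expectations and use Lemma 2. ∎

### 6.4 Proof of theorems 2 and 3

Let $\Lambda s\le m\le m_0$, where Λ is a large constant and $m_0=\min(\nu t_*/4,\rho_0/2)$. Put $\ell=4m/\nu$ and $c_1=1/(8C_1)$, with $C_1\ge1$. We treat the two signs of the error together.

- In the *upper case*, $\operatorname{Err}(n',\xi)=V_{n'}(\xi)-V(\xi)$ and $\Gamma=\Gamma_{\rm in}$.
- In the *lower case*, $\operatorname{Err}(n',\xi)=V(\xi)-V_{n'}(\xi)$ and $\Gamma=\Gamma^-$.

By (14), the corresponding boundary difference, $R-V$ or $V-R$, is nonpositive on $\partial O\setminus\Gamma$. Call an interior node *safe* if its distance to Γ is at least $m$.

Start the chain at an interior state $(n_0,\xi)$ of depth at least $2N_0$. For a horizon $H\in(0,t_*]$ chosen below, let $N$ be the first $k$ such that

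$$t_k\ge H,\qquad\text{or}\qquad X_k\notin O,\qquad\text{or}\qquad|S_k|>c_1m.$$

Put $T=t_N$ and $T'=\min(T,H)$.

**Step 1: a trajectory close to the chain.** In the upper case, take $H=t_*$, the greedy policy, and the trajectory $y$ of Lemma 3(ii). Since $X_k\in O$ for $k<N$, (10) and Lemma 4 give $I(y,T')\le V(\xi)+C\omega(\sigma+s)$.

In the lower case, choose a control with $J\ge V(\xi)-\omega(m)$. Let $x(\cdot)$ be its trajectory and θ its exit time. If ξ is within $2\rho_0$ of Γ, put $y=x^\ell$ and $H=\min(\theta+\ell,t_*)$. Otherwise put $y=x$ and $H=\min(\theta,t_*)$. By (12) and (13), $I(y,t)\ge V(\xi)-C\omega(m)$ for all $t\le H$. Follow $y$ with the policy of Lemma 3(i).

In both cases (5), (10), (11) and Lemma 2 give

$$\operatorname{Err}(n_0,\xi)\le C\omega(m)+\mathbb E\big[\gamma^T\operatorname{Err}(n_N,X_N)\big].\tag{15}$$

If ξ is safe, we also have

$$\operatorname{dist}(y(T'),\Gamma)\ge m,\qquad\text{and}\qquad\operatorname{dist}(y(T'),\Gamma)\ge2m\ \text{ if }T'\ge\ell.\tag{16}$$

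Indeed, if $\operatorname{dist}(\xi,\Gamma)>2\rho_0$, the distance stays above $\rho_0$. Otherwise $\rho(\xi)\ge m$. In the upper case ρ then increases along $y$ at rate at least ν. In the lower case it increases during the push, and (12) applies afterwards.

**Step 2: the error at the stopping time.** There are three possibilities.

*The chain has exited.* The segment $[X_{N-1},X_N]$ contains a point $\bar x\in\partial O$. By (10), both $\bar x$ and $X_N$ are within $C_1(\sigma+s)$ of $y(T')$. Therefore

$$\operatorname{Err}(n_N,X_N)\le C\omega(\sigma+s)+G\,\mathbf 1_{\{\bar x\in\Gamma\}}.$$

*The chain has not exited, and $T\ge H$ with $H<t_*$.* This occurs only in the lower case. Then $X_N$ is within $C(m+\sigma)$ of $x(\theta)\in\Gamma^+$. Near-optimality and (13) give $V(x(\theta))\le R(x(\theta))+C\omega(m)$. By Lemma 5, $\operatorname{Err}(n_N,X_N)\le C\omega(m+\sigma)$.

*The remaining event, denoted $B$.* Here $T'=\min(T,t_*)$, and either $T\ge t_*$ or $\sigma>c_1m$. By Lemma 2, for Λ large,

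$$\mathbb E[\gamma^T\mathbf 1_B]\le\gamma^{t_*}+C/\Lambda^2\le Q:=(1+\gamma^{t_*})/2<1 .$$

**Step 3: safe nodes lead to safe nodes.** Define the failure event

$$\mathcal F=\{\sigma>2c_1m\}\cup\{\sigma>c_1m,\ T<\ell\}.$$

Outside $\mathcal F$ we have $C_1(\sigma+s)\le m/2$, for Λ large. Suppose that ξ is safe and $\mathcal F$ does not occur. By (16), an exit has $\bar x\notin\Gamma$. On $B$ we have $T'\ge\ell$, so $X_N$ is safe by (10) and (16).

Lemma 2 gives $\mathbb P(\mathcal F)\le\pi$ with $\pi=Cs^2/m^2$.

Under bounded speed we may take $\pi=Cs^2/m$. In that case $|\Delta S_k|\le Ch\le c_1m$, so the first part of $\mathcal F$ is empty. For the second part, stop also at the first $k$ with $t_k\ge\ell$, and apply the last bound of Lemma 2 with $t=\ell+h$ and $\beta=c_1m$.

**Step 4: contraction.** Let $D_j$ be the largest positive part of Err over interior states of depth at least $2N_0j$. Let $D_j'$ be the same quantity over safe nodes. An empty maximum is 0. We have $D_0'\le D_0\le C\omega(1)$. By (15) and Steps 2 and 3,

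$$D_{j+1}\le C\omega(m)+G+QD_j,\qquad D'_{j+1}\le C\omega(m)+\pi(G+D_j)+QD_j' .$$

Consequently

$$D_j\le C\big(\omega(m)+G+Q^j\omega(1)\big),\qquad D_j'\le C\big(\omega(m)+\pi G+(j+1)Q^j\omega(1)\big).$$

Take $j=\lfloor i/(2N_0)\rfloor$, so that $(j+1)Q^j\le C\exp(-ch_0i)$.

The first bound, with $m=\Lambda s$, proves (a). It also proves (c) when $s\le m<\Lambda s$. The second bound proves (c) when $\Lambda s\le m\le m_0$, and (c) is immediate for $m>m_0$. Under bounded speed and with $m=\Lambda s$, we have $\pi G\le Cs\,\omega(1)\le C\omega(s)$, which proves (b). This completes the proof of Theorem 3. ∎

*Proof of Theorem 2.* The condition is necessary because the tests are problems with $G=0$. Conversely, let $e(\delta)\to0$ be the largest of the $d+1$ upper limits. For each δ, restart the count of iterations once the test errors stay below $e(\delta)+h$, and let $n\to\infty$. Theorem 3(a), and Theorem 3(c) with $m=\sqrt s$, give (2). ∎

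### 6.5 Proof of the results of section 5

*Proposition 5.* Let $\psi(\xi)=\varphi_j(\tilde\xi)$. Then

$$\sum_{\xi'}p_n(\xi'|\xi,u)\psi(\xi')=\psi(\xi)+2\tau_n(\tilde\xi-a_j)\cdot g_n+\tau_n^2|g_n|^2+v_n .$$

Hence $W_n^j-\psi$ obeys (1) with one-step reinforcement $\gamma^{\tau_n}v_n+O(\tau_n(h+\zeta))$, and with initial and boundary values $O(\zeta)$. Apply Lemma 1. ∎

*Corollary 6.* Take $\tilde\xi=\xi$. Then $v_n\le M^2\tau_n^2$, so $Z_n=O(\delta)$ by Lemma 1 and $e=O(\delta)$ by Proposition 5. Apply Theorem 3(b), and use Lemma 1 for the errors in the reinforcements. ∎

*Corollary 7.* Consider only the last $\lfloor\delta^{-2}\rfloor$ iterations. The values at the start of this window are bounded by Lemma 1, so the exponential term of Theorem 3 tends to 0.

Start the tests there from $\varphi_j$. Use $g_n=f$ at bad updates and $g_n=(\eta_n-\xi)/\tau_n$ at the others. As above, $W^j_n-\varphi_j$ obeys (1) with zero initial and boundary values. Its one-step reinforcement is $O(\delta)$ at bad updates and $O(\delta^2)$ elsewhere.

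Put $k=\lceil1/\delta\rceil$ and fix $\alpha>0$. Each node has at most $A$ nodes within distance $Mk_2\delta$, for a constant $A$. There are therefore at most $C\delta^{-d-3}A^k$ possible paths of at most $k$ steps in the window. The updates along a path are distinct, so it contains $\alpha k$ or more bad ones with probability at most $2^k\bar p^{\,\alpha k}$.

Since $\bar p\to0$, with probability tending to 1 no such path exists. Cutting longer paths into pieces of $k$ steps and summing the discounts then gives $e\le C(\delta+\alpha)$. Apply Theorem 3(b) and let $\alpha\to0$. ∎

### 6.6 Proof of theorem 4

The models in this section do not depend on $n$, and $V^\delta$ denotes the limit of $V_n$.

**(a)** Let $V^1,\dots,V^d$ be the value functions. Apply the Borsuk–Ulam theorem to $(V^j-V^d)_{j<d}$ on a small sphere in $O$; for $d=1$, take any two points. We obtain $x\ne y$ such that $V^j(x)-V^j(y)$ does not depend on $j$. Order the points so that this difference is nonnegative.

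Take multilinear interpolation with an exact model and $\tau=\delta$, on a grid of mesh δ that avoids $x$. It is universally convergent by Proposition 5 and Theorem 2. Add $x$ as a node to which no transition leads. From $x$, with delay δ, let one control lead to a grid node nearest $y$, and the others to a grid node nearest $x$.

The values at the old nodes are unchanged, and $V^\delta(x)\to\max(V(x),V(y))$ for every problem. So the algorithm converges on the $d$ given problems. But if $b_j$ are the barycentric coordinates of $x$, then

$$\sum_jb_j\big(\varphi_j(y)-\varphi_j(x)\big)=|y-x|^2>0.$$

Hence it fails one of the tests.

**(b)** Let $O$ be the disc of radius 3 in $\mathbb R^2$, with a single control. Let $f(x)=\psi(x)(1,1)-(1-\psi(x))x$, cut off outside $K$, where ψ is smooth, equals 1 for $|x|\le1$ and vanishes for $|x|\ge2$. Take $\lambda=L+1$ and $r(x)=\omega_0(\min(|x_1-x_2|,1))$.

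No trajectory exits, and $V$ has modulus $C\omega_0$ by Gronwall's lemma. Let $R$ be a nonnegative extension of $V$ with the same modulus, so that $G=0$. The diagonal is invariant, so $V(0)=0$.

Use bilinear interpolation on $\delta\mathbb Z^2$ with $\tau=\delta/2$. Then $s=O(\sqrt\delta)$ by Proposition 5. Starting from 0, during the first $1/(2\delta)$ steps each coordinate independently advances by δ with probability $1/2$. By the central limit theorem, at each step $k\in[1/(4\delta),1/(2\delta)]$ the coordinates differ by at least $\sqrt\delta$ with probability at least $c$. All reinforcements are nonnegative, so $V^\delta(0)\ge c\,\omega_0(\sqrt\delta)$.

**(c)** Take $O=(0,1)$, $U=\{-1,0,1\}$, $f=u$, $\lambda=1$, $R=0$ and $r=1-x$ on $\bar O$. Then

$$V(x)=1-\int_0^x\gamma^t(x-t)\,dt,$$

which is Lipschitz. Let $\delta=b^3$, where $1/b$ is a large even integer. Use the nodes $\delta\mathbb Z\cap[-1,2]$ and $\tau=\delta$.

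The model moves from ξ to $\xi+\delta u$. If $\xi\le b$, it adds a jump of $2b$ or $-2b$, each with probability $\delta b/2$. The mean is exact and $v_n\le4\delta^2$, so $s=O(\sqrt\delta)$.

Let $\mu=\max V^\delta$. If it is attained at a node $\xi>b$, then $\mu\le\gamma^\delta\mu+\delta(1-b)$. If it is attained at $\xi\le b$, the downward jump exits, so $\mu\le\gamma^\delta(1-\delta b/2)\mu+\delta$. In either case $\mu\le1-b/3$ for small $b$.

Starting from $1/2$, no jump is possible before time $T=1/2-b$. Hence

$$V^\delta(\tfrac12)\le\int_0^T\gamma^t(\tfrac12+t)\,dt+\gamma^T(1-b/3)+O(\delta).$$

The true value is the same integral plus $\gamma^TV(b)$, and $V(b)\ge1-b^2/2$. The error is therefore at least $cb=c\,\delta^{1/3}$. ∎

## FUTURE WORK

Our results concern deterministic dynamics. For controlled diffusions, a finite family of tests would also have to identify the covariance and rule out jumps, and we do not know the smallest such family. Another question is whether refining the cells that contribute most to $Z_n$ gives a near-optimal number of nodes.
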